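# Finite-Sample Validity of a Corrected Conditional Log-Rank Test in Unmatched Cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Genome-wide survival studies need very small $p$-values for groups of very different sizes. The conditional log-rank test supplies them quickly, but it treats dependent $2\times2$ tables as independent. We prove that explicit corrections make this test valid at every sample size and every significance level, for data without tied deaths. If the two groups are censored alike, it suffices to count one table twice for the upper tail and to omit one table for the lower tail. If censoring is independent of survival but otherwise arbitrary, it suffices in addition to shift each risk set by at most the size of one chosen group. The corrected tests use no randomization, sample splitting or matching, and they allow any number of strata. For rare variants we bound the cost of the corrections by a factor computed from the data. For a single stratum with a fixed follow-up period, we obtain valid tests with the asymptotic power of the log-rank test when the smaller group grows but remains a vanishing fraction of the cohort.

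## Introduction

A genetic variant usually divides a cohort into a few carriers and many non-carriers. Vandin, Papoutsaki, Raphael and Upfal [1] showed that the normal approximation to the log-rank statistic then fails at the significance levels of a genome-wide scan. They examined two replacements.

The *permutational* test [2] is valid in finite samples, and [1] gives an approximation scheme for its $p$-value. However, it requires the two groups to have the same censoring distribution. This can fail, for example, when a cohort pools centers that differ in both allele frequency and length of follow-up.

The *conditional* test [3, 4] forms one $2\times2$ table at each death and convolves the distributions of the tables. It is easy to compute and is intended for unequal censoring. But the outcome of each table changes the margins of the later ones, so the convolution is not the conditional distribution of the statistic. Heinze, Gnant and Schemper [5] support the test by simulation, whereas [1] prefers the permutational test, also on the basis of simulations. We know of no published finite-sample guarantee for the conditional test in an ordinary unmatched cohort.

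Other approaches to unequal censoring do not settle this question. Artificial censoring [6] discards follow-up. Studentized permutation tests [7, 8] and the randomization analysis of Li and Small [9] have only asymptotic guarantees when censoring differs. The anytime-valid log-rank test [10] is valid in finite samples, but it bounds a likelihood ratio by Ville's inequality and does not calibrate the conditional $p$-value.

We show that under equal censoring **all the dependence among the tables can be paid for by changing a single table** (Theorem 1). The underlying reason is negative feedback: the death of a carrier lowers the chance that later deaths are those of carriers. We prove a tail inequality for a general class of coin-tossing processes with such feedback (Theorem 5).

Unequal censoring takes the study outside this class. We give a coupling that brings it back, at the price of an explicit shift in the risk sets (Theorem 2). We then bound the cost of the corrections in unbalanced studies (Theorems 3 and 4). We do not prove that the uncorrected test is exactly valid.

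## Materials and Methods

### Background: The Conditional Log-Rank Test

The populations $P_0$ and $P_1$ have $n_0$ and $n_1$ patients, and $n=n_0+n_1$. One should take $P_1$ to be the smaller population, although validity does not require this.

Suppose that $k$ deaths are observed, at distinct times. Just before the $j$th death, let $R_{j,0}$ and $R_{j,1}$ be the numbers at risk, and let $D_j$ be the number of deaths already observed in $P_1$. Let $d$ be the total number of observed deaths in $P_1$, and put
$$q_j=\frac{R_{j,1}}{R_{j,0}+R_{j,1}},\qquad E=\sum_j q_j .$$
The log-rank statistic is $V=d-E$.

For a list $a$ of probabilities, let $Y(a)$ be a sum of independent Bernoulli variables with those parameters. The one-sided conditional $p$-values are
$$p^+=\Pr(Y(q)\ge d),\qquad p^-=\Pr(Y(q)\le d),$$
where $q$ and $d$ are held fixed. In a stratified study, the quantities $R_{j,i}$, $D_j$ and $n_1$ are computed within each stratum, the lists are concatenated, and $d$ is the total over strata.

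A $p$-value is *valid* if $\Pr(p\le\alpha)\le\alpha$ under the null hypothesis for all $\alpha\in(0,1)$. Twice the smaller of two valid one-sided $p$-values is a valid two-sided $p$-value.

### Null Models

**(E) Equal censoring.** Given the ordered times and the censoring indicators, the positions of the $P_1$ patients are uniformly distributed within each stratum, independently across strata. This is the permutational null distribution of [1].

**(A) Arbitrary censoring.** The survival times are independent and have a common continuous distribution within each stratum. The vector of censoring times is independent of them and is otherwise unrestricted.

The permutational test can fail completely under (A). Let $n_1=1$. Suppose that this patient and one other are never censored, while everyone else is censored at time zero. Then $|V|=1/2$, and the permutational $p$-value equals $2/n$ with probability one.

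### The Corrected Test

Let $a^{\rm dup}$ be the list $a$ with a second copy of its largest entry. Let $a^{\rm del}$ be $a$ with one largest entry removed. An empty list stays empty. Define
$$U(a,d)=\Pr\big(Y(a^{\rm dup})\ge d\big),\qquad L(a,d)=\Pr\big(Y(a^{\rm del})\le d\big).$$
Comparing sorted lists gives the following property.

**(M)** Increasing an entry of $a$, or appending an entry, cannot decrease $U$ and cannot increase $L$. Zero entries have no effect.

The usual recursion on partial sums, with all values above $d$ merged into one state, computes $U$ and $L$ in $O(k(d+1))$ arithmetic operations.

For unequal censoring we use the shifted probabilities
$$q_j^+=\frac{R_{j,1}}{R_{j,1}+(R_{j,0}-D_j)_+},\qquad q_j^-=\frac{R_{j,1}}{R_{j,0}+n_1},\tag{1}$$
with $0/0=0$. When $n_1$ is large, the following alternative can give a smaller shift. For $\gamma\in(0,1)$ let $G=\sqrt{2n_0\log(2/\gamma)}$ and
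$$\hat q_j^+=\frac{R_{j,1}}{R_{j,1}+(R_{j,0}-G)_+},\qquad \hat q_j^-=\frac{R_{j,1}}{R_{j,1}+R_{j,0}+G}.\tag{2}$$
The choice between (1) and (2) must be made before looking at the outcomes.

## Results

### Validity

**Theorem 1.** *Under (E), for all population sizes and any number of strata, $U(q,d)$ and $L(q,d)$ are valid $p$-values.*

**Theorem 2.** *Assume (A).*

*(a) For all population sizes and any number of strata, $U(q^+,d)$ and $L(q^-,d)$ are valid $p$-values.*

*(b) If there is one stratum and the censoring times in $P_0$ are i.i.d., then $U(\hat q^+,d)+\gamma$ and $L(\hat q^-,d)+\gamma$ are valid $p$-values.*

### Accuracy of the Uncorrected Test

Consider one stratum, and keep only the tables with $R_{j,1}>0$. If there are none, then $p^\pm=U=L=1$. Otherwise let $m=\min_jR_{j,0}$. When $m>n_1$, put
$$\lambda=\frac m{m-n_1},\qquad u=\frac{\max_j R_{j,1}/R_{j,0}}{\sum_j R_{j,1}/R_{j,0}} .$$

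**Theorem 3.** *If $m>n_1$, then*
$$L(q^-,d)\le\lambda^{E+1}p^- .$$
*If also $du<1$, then*
$$U(q^+,d)\le\frac{\lambda^{d}}{1-du}\,p^+ .$$
*Hence, under (A), each right-hand side is a valid $p$-value when it is replaced by 1 wherever its conditions fail.*

For example, take 100 carriers, with 20 deaths observed and 5 expected, and at least 100,000 non-carriers at risk in every table. The factor multiplying $p^+$ is below $1.025$.

### Power

Let $Z=V/\sqrt{\sum_jq_j(1-q_j)}$, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Assume (A) with one stratum, independent patients, a fixed survival distribution, and a fixed censoring distribution on $[0,\tau]$ for each population. Suppose that a $P_0$ patient has positive probability of being at risk at $\tau$, and that a $P_1$ patient has positive probability of an observed death. Let $n_1\to\infty$, and use either*

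- *the $p$-values of Theorem 2(a), with $n_1=o(n^{2/3})$, or*
- *those of Theorem 2(b), with $\gamma\to0$ and $n_1\log(1/\gamma)=o(n)$.*

*Then the upper and lower $p$-values differ from $\Phi(-Z)$ and $\Phi(Z)$, respectively, by amounts that tend to zero in probability. The same holds under every contiguous sequence of alternatives.*

A suitable $\gamma$ exists whenever $n_1=o(n)$. All proofs are in the Supplementary Information.

## Discussion

Under the assumption made in [1], rigorous error control does not require the permutational distribution, since one convolution suffices. This does not mean that the conditional and permutational $p$-values are close. They order the possible outcomes differently, and two valid tests can rank genes differently. With the shift (1), the guarantee also covers studies in which the permutational test is invalid.

Two questions remain open. We do not know whether the uncorrected $p^+$ and $p^-$ are valid under (E) or (A). We also do not know whether the shift can be avoided under (A). This matters mainly for balanced populations, where Theorem 2 still holds but can be markedly conservative.

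## Supplementary Information

### Self-Correcting Walks

A *self-correcting walk* of length $N\ge1$ consists of an initial state $z_0\in\mathbb Z$ and, for $j=1,\dots,N$,

- a nondecreasing function $g_j:\mathbb Z\to[0,1]$;
- a map $\varphi_j:\mathbb Z\to\mathbb Z$ with $\varphi_j(z+1)-\varphi_j(z)\in\{0,1\}$ for all $z$.

At step $j$ we toss a coin with head probability $a_j=g_j(z_{j-1})$, record the outcome $x_j\in\{0,1\}$, and set
$$z_j=\varphi_j(z_{j-1}-x_j).$$
A binary word $x$ determines its list of coins $a(x)$, its final state $z(x)$, and its number of heads $|x|$.

Let $a^\uparrow$ be $a$ with one smallest entry replaced by the largest, and define
$$p(x)=\Pr\big(Y(a(x)^\uparrow)\ge|x|\big).$$

To show that $p$ is valid, we raise the odds of all coins together and follow the probability that flows into the rejection region. The derivative formula is in the spirit of the Margulis–Russo formula for independent coins [11]. Reading a tail probability as a distribution function in the parameter is Fisher's fiducial idea [12]. A correction by one extra term also appears in Gaffke's test for the mean of independent variables; see [13].

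**Tilting.** Assume for now that $0<g_j<1$. For $\beta\in\mathbb R$ write
$$\theta=e^\beta,\qquad \rho(a)=1-a+a\theta,\qquad \tilde a=a\theta/\rho(a).$$
Then $d\tilde a/d\beta=\tilde a(1-\tilde a)$, and
$$\rho(b)/\rho(a)\ \text{ is nondecreasing in }\beta\text{ whenever }a\le b.\tag{3}$$
Let $\mu_\beta$ be the law of the walk when every coin $a$ is replaced by $\tilde a$. For a word of any length up to $N$,
$$\mu_\beta(x)=\mu_0(x)\,\frac{\theta^{|x|}}{\prod_j\rho(a_j(x))}.\tag{4}$$

**Lemma 1.** *For each $\ell\le N$ there is a finite family of edges $(x,y,f)$, where $x,y\in\{0,1\}^\ell$ and $f$ is a positive continuous function of $\beta$, with the following properties.*

1. *For every word $w$ of length $\ell$,*
$$\frac{d}{d\beta}\mu_\beta(w)=\sum_{\text{edges with }x=w}f\;-\sum_{\text{edges with }y=w}f .$$
2. *On every edge, $|x|\ge|y|$ and $a_j(x)\le a_j(y)$ for all $j$.*
3. *On every edge, $f\,\rho(\max a(x))/\mu_\beta(x)$ is nondecreasing in $\beta$.*
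4. *On every edge, either $z(x)=z(y)$, or $(x,y)=(w1,w0)$ for some word $w$ and $z(y)=z(x)+1$.*

*Proof.* For $\ell=0$ take no edges. Suppose that the family has been built for $\ell$. If the next coin after $w$ is $a$, then
$$\mu_\beta'(w1)=\tilde a\,\mu_\beta'(w)+\mu_\beta(w)\tilde a(1-\tilde a),$$
$$\mu_\beta'(w0)=(1-\tilde a)\mu_\beta'(w)-\mu_\beta(w)\tilde a(1-\tilde a).$$
We use two observations. Every pair of the form $(w1,w0)$ has properties 2 and 4. Also, by (3), property 3 is preserved when $\max a(x)$ is replaced by a larger number.

*New edges.* For each $w$ create the edge $(w1,\,w0,\,\mu_\beta(w)\tilde a(1-\tilde a))$. These edges account for the last terms in the two derivatives. The weight divided by $\mu_\beta(w1)$ is $(1-a)/\rho(a)$, so property 3 follows from (3).

Now take an old edge $(x,y,f)$, and let $a$ and $b$ be the next coins after $x$ and $y$. To obtain property 1, its replacements must contribute
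$$f\tilde a\ \text{ at }x1,\qquad f(1-\tilde a)\ \text{ at }x0,\qquad -f\tilde b\ \text{ at }y1,\qquad -f(1-\tilde b)\ \text{ at }y0.\tag{5}$$

*Equal states.* If $z(x)=z(y)$, then $a=b$. Use the edges $(x1,y1,f\tilde a)$ and $(x0,y0,f(1-\tilde a))$. They give (5), inherit property 2, and join words with equal states. For each of them, the weight divided by the probability of the first endpoint is $f/\mu_\beta(x)$. This gives property 3.

*Unequal states.* Here $x=w1$, $y=w0$ and $z(y)=z(x)+1$. Hence $a\le b$, the lists $a(x)$ and $a(y)$ agree, and $\mu_\beta(x)/\mu_\beta(y)$ is a constant multiple of $\theta$. Use the three edges
$$(x1,\,x0,\,f\tilde a),\qquad(x0,\,y1,\,f),\qquad(y1,\,y0,\,f(1-\tilde b)).$$
Their contributions add up to (5).

The first and third edges have properties 2 and 4 by the first observation. The second has them because $|x0|=|y1|$, $a\le b$, and
$$z(x0)=\varphi_{\ell+1}(z(x))=\varphi_{\ell+1}(z(y)-1)=z(y1).$$

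Dividing each of the three weights by the probability of its first endpoint gives $f/\mu_\beta(x)$ multiplied, respectively, by
$$1,\qquad\frac1{1-\tilde a},\qquad\frac{\mu_\beta(x)}{\mu_\beta(y)}\cdot\frac{1-b}{b\,\theta}.$$
The second factor is increasing in $\beta$ and the third is constant. The coin list of each first endpoint extends $a(x)$, so property 3 follows. ∎

**Lemma 2.** *Let $0<\alpha<1$, and let $(x,y,f)$ be an edge of length $N$ with $p(x)\le\alpha$. Then*
$$(1-\alpha)\int_{-\infty}^0f\,d\beta\;\le\;\alpha\int_0^\infty f\,d\beta .$$

*Proof.* Put $a=a(x)$, $b=a^\uparrow$ and $s=|x|$. Since $p(x)<1$, we have $1\le s\le N$. The function $F(\beta)=\Pr(Y(\tilde b)\ge s)$ therefore increases from 0 to 1, and $F(0)=p(x)$.

Write $Y(\tilde b)=\sum_j\xi_j$ with independent Bernoulli terms. Differentiating one coin at a time gives
$$F'(\beta)=\sum_j(1-\tilde b_j)\Pr\big(\xi_j=1,\ Y(\tilde b)=s\big)=\frac{\theta^s}{\prod_i\rho(b_i)}\sum_j\frac{c_j}{\rho(b_j)},$$
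where the $c_j>0$ do not depend on $\beta$. By (4) and the definition of $b$,
$$F'(\beta)=\frac{\mu_\beta(x)}{\mu_0(x)\,\rho(\max a)}\sum_jc_j\,\frac{\rho(\min a)}{\rho(b_j)} .$$
The last sum is nonincreasing by (3). Property 3 then shows that $r=f/F'$ is nondecreasing. Consequently
$$\int_{-\infty}^0f\le r(0)F(0)\le r(0)\,\alpha,\qquad\int_0^\infty f\ge r(0)(1-F(0))\ge r(0)(1-\alpha).$$
These two bounds give the claim. ∎

**Theorem 5.** *For every self-correcting walk, $p(x)$, $U(a(x),|x|)$ and $L(a(x),|x|)$ are valid $p$-values.*

*Proof.* First let $0<g_j<1$. Fix $\alpha\in(0,1)$, and put $A=\{x:p(x)\le\alpha\}$ and $h(\beta)=\mu_\beta(A)$.

Property 2 gives $p(x)\le p(y)$ on every edge. So no edge has $y\in A$ and $x\notin A$. By property 1, $h'$ is therefore the sum of $f$ over the edges with $x\in A$ and $y\notin A$.

The all-zero word is not in $A$, so $h(-\infty)=0$. Summing Lemma 2 over these edges yields
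$$(1-\alpha)h(0)\le\alpha\,\big(h(\infty)-h(0)\big)\le\alpha\,(1-h(0)).$$
Thus $h(0)\le\alpha$.

For general $g_j$, replace $g_j$ by $\varepsilon+(1-2\varepsilon)g_j$. The probability and the $p$-value of each word are continuous in $\varepsilon$. Apply the result at a level $\alpha'>\alpha$, let $\varepsilon\to0$, and then let $\alpha'\downarrow\alpha$.

Since $U\ge p$, the statistic $U$ is valid.

For $L$, put $x_j^*=1-x_j$ and $z_j^*=-z_j-j$. This is a self-correcting walk, with
$$g_j^*(z)=1-g_j(-z-j+1),\qquad\varphi_j^*(z)=-\varphi_j(-z-j)-j .$$
Its statistic $p$ equals $\Pr(Y(a^\downarrow)\le|x|)$, where $a^\downarrow$ is $a(x)$ with one largest entry replaced by the smallest. This is at most $L$, so $L$ is valid. ∎

Three remarks make Theorem 5 applicable to survival data.

- The theorem holds for a random walk specification, that is, when the length and the functions $g_j,\varphi_j$ are drawn before the coins are tossed. It suffices to condition on them.
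- A *censoring step*, which lowers $z$ by one with probability $z/M$, is allowed. Take $g=0$ and $\varphi(z)=z-\mathbf 1\{W\le z/M\}$, with $W$ uniform on $(0,1)$ and drawn in advance.
- Independent walks can be concatenated. Between two of them, insert a step with $g=0$ and constant $\varphi$.

Below, formulas for coins are clipped to $[0,1]$ at unreachable states.

### Equal Censoring

*Proof of Theorem 1.* Reveal the labels of a stratum in time order, and let $z$ be the number of $P_1$ labels that remain. Position $i$ has label 1 with conditional probability $z/(n-i+1)$.

If position $i$ is a death, take $g(z)=z/(n-i+1)$ and $\varphi(z)=z$. Otherwise take a censoring step with $M=n-i+1$. Concatenate the strata. The resulting walk has $d$ heads, and its list of coins is $q$ together with zeros. Theorem 5 and (M) finish the proof. ∎

### Arbitrary Censoring

Under (A), the number of $P_0$ patients at risk is a second state variable, and it depends on the earlier outcomes. We replace it by a nearby quantity $K$ whose evolution does not depend on those outcomes. The construction uses unobserved death times, but it is needed only in the proof.

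**Preparation.** Fix a stratum and condition on its censoring times. Transform time by the cumulative hazard, so that the survival times are independent exponentials of rate 1. Every patient dies at the true survival time, whether or not this is observed.

Randomly permuting the censoring times within each population does not change the law of the tables. We may therefore hand them out as *tickets* in time order, with ties in a fixed order. A ticket for $P_i$ goes to a uniformly chosen patient among the $M_i(t)$ members of $P_i$, alive or dead, who have no ticket yet. The functions $M_i$ are deterministic.

**Seats and the pool.** Each $P_1$ patient starts in a separate *seat*. All $P_0$ patients start in the *pool*, which they leave on dying, on being censored, or on taking a seat.

When the occupant of an open seat dies, observed or not, the pool member with the lowest index takes that seat. If the pool is empty, a new imaginary patient with an exponential lifetime takes it.

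We use two versions of the construction.

- In version $+$, a seat closes when its original owner receives a ticket. Its occupant is ignored from then on.
- In version $-$, seats never close.

The number $H(t)$ of open seats is deterministic. It equals $M_1(t)$ in version $+$ and $n_1$ in version $-$. Let $K$ be the size of the pool. Let $z$ be the number of $P_1$ patients at risk, all of whom sit in open seats.

An *event* is a death in the pool or in an open seat. By memorylessness, the process obeys the following rules, given its entire past.

1. Events occur at rate $K+H$. Each event changes $K$ to $(K-1)_+$, **whoever dies**.
2. At an event, the person who dies is a $P_1$ patient at risk, a pool member, or another occupant, with probabilities proportional to $z$, $K$ and $H-z$. In the first case $z$ falls by one.
3. A ticket for $P_0$ lowers $K$ by one with probability $K/M_0$.
4. A ticket for $P_1$ lowers $z$ by one with probability $z/M_1$.

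Rules 1 and 3 involve neither $z$ nor the outcomes of rule 2. We can therefore generate the event times and the whole path of $K$ first, and then apply rules 2 and 4 in time order. Rule 4 is a censoring step.

*Proof of Theorem 2(a).* In each version we express rule 2 as a coin toss with $\varphi(z)=z$. Its heads are exactly the observed deaths in $P_1$.

*Lower tail.* Use version $-$, and give each event the coin
$$g(z)=\frac z{K+n_1}.$$
Every patient at risk is in the pool or in a seat, so every observed death is an event. Pool members are at risk, so $K\le R_{j,0}$ at the $j$th observed death. Its coin is therefore at least $q_j^-$. By (M), the list $a$ of all coins satisfies
$$L(a,d)\le L(q^-,d).$$

*Upper tail.* Use version $+$. Draw in advance an independent uniform variable $W$ for each event, and give the event the coin
$$g(z)=\frac z{K+z}\;\mathbf 1\Big\{W\le\frac{K+z}{K+H}\Big\},\tag{6}$$
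with $g(z)=0$ for $z\le0$. This function is nondecreasing in $z$.

If $W$ exceeds the threshold, the person who dies is another occupant. Otherwise a head means a $P_1$ patient at risk and a tail means a pool member. This reproduces rule 2. Moreover, every event with a nonzero coin is an observed death.

A $P_0$ patient who is at risk but outside the pool is the current or last occupant of some seat. The owner of that seat died while it was open, so the owner's death was observed. Each seat accounts for at most one such patient.

Hence $K\ge(R_{j,0}-D_j)_+$ at the $j$th observed death, and its coin, if it has one, is at most $q_j^+$. By (M),
$$U(a,d)\le U(q^+,d).$$

*Conclusion.* Stop each stratum at a finite time $T$ and concatenate the strata. Given the event times, the paths of $K$ and the uniform variables, we have a finite self-correcting walk. Its statistics $U$ and $L$ are valid by Theorem 5; if the walk is empty, both equal 1.

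Almost surely all $P_1$ patients have left by some finite time, and all later coins are zero. The statistics are thus eventually constant in $T$, and validity passes to the limit. The two inequalities above also hold for the concatenated lists, which proves the claim. ∎

*Proof of Theorem 2(b).* Let $R_0(t)$ be the number of $P_0$ patients at risk at time $t$, and let $r_0(t)$ be its unconditional mean.

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [14] states that the empirical distribution function of $n_0$ i.i.d. variables deviates somewhere by more than $\epsilon$ with probability at most $2e^{-2n_0\epsilon^2}$. Hence, with probability at least $1-\gamma$,
$$\sup_t|R_0(t)-r_0(t)|\le G/2 .\tag{7}$$

Use the deterministic function $K(t)=\lceil r_0(t)-G/2\rceil_+$ for the upper tail, and $K(t)=\lfloor r_0(t)+G/2\rfloor$ for the lower tail. At time $t$, watch the $P_1$ patients at risk and the first $K(t)$ patients of $P_0$ at risk. If there are too few of the latter, add imaginary ones.

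Watched deaths occur at rate $K+z$. Add dummy events at rate $n_1-z$. The total rate $K(t)+n_1$ is deterministic, so the event times can again be generated first. The outcomes form a walk with censoring steps and with the coins (6), where $H=n_1$. As before, its statistics $U(a,d)$ and $L(a,d)$ are valid.

Suppose that (7) holds.

- For the upper tail, $(R_0-G)_+\le K\le R_0$. Every watched death is an observed death, and (M) gives $U(a,d)\le U(\hat q^+,d)$.
- For the lower tail, $R_0\le K\le R_0+G$. Every observed death is watched, and (M) gives $L(a,d)\le L(\hat q^-,d)$.

For $\alpha\ge\gamma$, each rejection probability is therefore at most $(\alpha-\gamma)+\gamma$. For $\alpha<\gamma$ it is zero. ∎

### Cost of the Corrections

*Proof of Theorem 3.* The odds of $q_j^+$ are at most $\lambda$ times those of $q_j$. The odds of $q_j^-$ are at least $m/(m+n_1)\ge1/\lambda$ times those of $q_j$. Tilt $q$ as above and write $Y(\tilde q)=\sum_j\xi_j$.

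*Lower tail.* Let $S(\beta)=\Pr(Y(\tilde q)\le d)$. For $\beta\le0$,
$$-S'(\beta)=\sum_j\tilde q_j\Pr\big(\xi_j=0,\ Y(\tilde q)=d\big)\le E\,S(\beta).$$
Hence $\Pr(Y(q^-)\le d)\le S(-\log\lambda)\le\lambda^Ep^-$. Deleting the largest coin multiplies this probability by at most
$$\frac1{1-\max q^-}\le\frac{m+n_1}m\le\lambda .$$

*Upper tail.* The case $d=0$ is trivial, so let $d\ge1$. For $F(\beta)=\Pr(Y(\tilde q)\ge d)$ we have
$$F'(\beta)\le\sum_j\Pr\big(\xi_j=1,\ Y(\tilde q)=d\big)\le d\,F(\beta).$$
Let $b$ be the list $\tilde q$ at $\beta=\log\lambda$. Then $\Pr(Y(b)\ge d)\le\lambda^dp^+$, and $U(q^+,d)\le U(b,d)$ by (M).

Let $o_j$ be the odds of $b_j$, so that $\max o/\sum_jo_j=u$. Let $e_i$ be the $i$th elementary symmetric polynomial in these odds. Then $\Pr(Y(b)=i)$ is proportional to $e_i$, and
$$d\,e_d\ge e_{d-1}\Big(\sum_jo_j-(d-1)\max o\Big).$$
Since $\max b\le\max o$, it follows that
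$$U(b,d)=\Pr(Y(b)\ge d)+(\max b)\Pr(Y(b)=d-1)\le\Big(1+\frac{du}{1-(d-1)u}\Big)\Pr(Y(b)\ge d).$$
The factor in parentheses is at most $1/(1-du)$. Validity follows from Theorem 2(a). ∎

*Proof of Theorem 4.* In both cases $n_1=o(n)$. For some $c>0$, with probability tending to one, $R_{j,0}\ge cn$ for all $j$. In particular $\max q_j\to0$.

The ratio $d/n_1$ converges in probability to a positive constant. The statistic $V=d-E$ is a sum of martingale differences, with mean zero and variance at most $\mathbb E\,d\le n_1$. Therefore $E$ and $\sum_jq_j(1-q_j)$ are both of exact order $n_1$ in probability.

Let $B=n_1$ for (1) and $B=G$ for (2). Each shift multiplies $q_j$ by $1+O(B/n)$, uniformly in $j$. Together with the duplication or deletion of one coin, this changes the mean of the Bernoulli sum by
$$O(n_1B/n)+o(1)=o(\sqrt{n_1}),$$
and it changes the variance by a factor $1+o(1)$.

The Berry–Esseen theorem for independent Bernoulli variables, applied with the data held fixed, gives the claim under the null hypothesis. Convergence to zero in probability is preserved under contiguous alternatives. ∎
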